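# Training Kernel Autoencoders up to the White-Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a Kernel Autoencoder (KAE) is a non-convex problem. This paper determines the best guarantee that a polynomial-time algorithm can offer for it. We consider an unpenalized encoder and a ridge decoder with penalty $\mu$, whose kernel is the identity operator times a continuous, translation-invariant, polynomially decaying scalar kernel. Performance is measured by the gain over the zero autoencoder. Let $\rho$ be $\mu$ times the largest gain that the model achieves on Gaussian white noise. A semidefinite program followed by random rounding recovers a fraction $\rho-\varepsilon$ of the optimal gain on every dataset, whereas $\rho+\varepsilon$ is out of reach under the randomized Exponential Time Hypothesis. We then compute the threshold for the Gaussian kernel. With a fixed code dimension, it is asymptotic to $2\mu\ln(1/\mu)$ as $\mu\to0$. With an unrestricted code dimension, the best ratio valid for all $\mu$ is exactly $1/e$. In the norm-constrained version, the price of efficient training is exactly a factor $\sqrt e$ on the decoder norm.

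## 1 INTRODUCTION

A representation model is useful only if a good member of it can be found. For linear autoencoders, a singular value decomposition settles the matter (Bourlard and Kamp, 1988). Nonlinear autoencoders are trained by local search, and it is rarely known how much of the model's power an efficient algorithm can reach.

The Kernel Autoencoder (KAE) of Laforgue, Clémençon and d'Alché-Buc (2019) composes mappings from vector-valued Reproducing Kernel Hilbert Spaces (vv-RKHSs), and applies to any data given by a Gram matrix. Its authors solve the linear case exactly and connect it to Kernel PCA. They show that the general objective is non-convex, and minimize it by alternating gradient steps with Kernel Ridge Regression (KRR). Two questions remain. What guarantee could replace this heuristic? And how much of the linear model's performance is a nonlinear decoder certain to retain?

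In this work, we show that when the encoder is not penalized, both questions are answered by one number $\rho$, the normalized gain of the KAE on white noise. An autoencoder for noise can be turned into an autoencoder for any dataset, which retains a fraction $\rho$ of the gain of the best linear decoder with unit codes. Under the randomized Exponential Time Hypothesis (ETH), no efficient algorithm secures a larger fraction of the KAE optimum. This holds for every fixed penalty and code dimension, and every continuous translation-invariant kernel with polynomial decay. For the Gaussian kernel, a fixed bottleneck rules out any ratio that is uniform in the penalty. An unrestricted bottleneck allows the ratio $1/e$ and no more.

The closest earlier result is due to Khot and Naor (2013). Under the Unique Games Conjecture, they identify the approximation threshold of kernel clustering (Song et al., 2007) with the value of a Gaussian partition problem. Their code set is finite, and their objective, linear in the kernel matrix of the codes, is the infinite-penalty limit of ours. We borrow their rounding scheme, a Gaussian projection followed by an extremal partition. The ridge objective requires a different analysis of this scheme and a different reduction.

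Our reduction starts from the hardness of optimizing over product states (Aaronson et al., 2009; Harrow and Montanaro, 2013), which Barak et al. (2012) used to study the largest fourth moment of a projection of a point set. For average-case lower bounds on finding non-Gaussian projections, see Diakonikolas et al. (2024). A variant of the KAE is studied by Esser et al. (2023), and the optimal risk of shallow neural autoencoders on Gaussian data by Shevchenko et al. (2023). To our knowledge, no approximation threshold was known for KAE training.

Section 2 sets up the problem, Section 3 states the results, and Section 4 presents the algorithm. Section 5 concludes. Proofs are given in the Appendix.

## 2 THE TRAINING PROBLEM

Throughout, $\xi_m$ is a standard Gaussian vector in $\mathbb R^m$. A *correlation matrix* is a positive semidefinite matrix with unit diagonal. Operator and Hilbert–Schmidt norms are written $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$.

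### 2.1 The Gain of a KAE

The input is the Gram matrix $K_{in}$ of points $x_1,\dots,x_n$ of a Hilbert space $\mathcal X_0$. We identify the sample with a random vector $X$ drawn uniformly from it. The decoder has operator-valued kernel $\kappa(y-y')\,\mathrm{Id}$, where $\kappa$ satisfies the following.

**Assumption 1.** The function $\kappa:\mathbb R^p\to\mathbb R$ is continuous and positive definite, $\kappa(0)=1$, and $|\kappa(y)|=O(\|y\|^{-\gamma})$ at infinity for some $\gamma>0$.

Gaussian, Laplace, Matérn and inverse multiquadric kernels qualify. We write $\kappa_p(y)=e^{-\|y\|^2/2}$ for the Gaussian kernel on $\mathbb R^p$.

Let $\psi:\mathbb R^p\to\mathcal H$ be the canonical feature map of $\kappa$. The decoders are the maps $g=G\psi$ with $G:\mathcal H\to\mathcal X_0$ Hilbert–Schmidt, and $\|g\|=\|G\|_{HS}$. The *explained energy* and the *gain* of an encoder $f$ and a decoder $g$ are

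$$
\mathcal E(f,g)=\mathbb E\|X\|^2-\mathbb E\|X-g(f(X))\|^2,\qquad \Gamma_\mu(f,g)=\mathcal E(f,g)-\mu\|g\|^2 ,
$$

where $\mu>0$. The gain is the amount by which $(f,g)$ improves on the zero decoder in the KAE objective with no encoder penalty.

A strictly positive definite encoder kernel can assign arbitrary codes to distinct points. We therefore define $\Gamma^*_{\kappa,\mu}(X)$ as the supremum of the gain over all measurable $f$ and all $g$. This makes sense for any square-integrable $X$, and

$$
\Gamma^*_{\kappa,\mu}(X)=\sup_g\Big\{\mathbb E\sup_{y}\big[2\langle X,g(y)\rangle-\|g(y)\|^2\big]-\mu\|g\|^2\Big\}.\tag{1}
$$

Since $g$ is continuous, encoders that select the best of finitely many codes approach this value.

Let $\Sigma_X=\mathbb E[X\otimes X]$. If $\Sigma_X\preceq bI$, then $\mathbb E\sup_y\langle X,g(y)\rangle\le\mathbb E\|G^*X\|\le\sqrt b\,\|g\|$. Hence

$$
\Gamma^*_{\kappa,\mu}(X)\le b/\mu,\quad\text{and a nonnegative gain requires }\|g\|\le2\sqrt b/\mu.\tag{2}
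$$

### 2.2 The Linear Benchmark

For codes $y_1,\dots,y_n$ with kernel matrix $K$, the best decoder is given by KRR, and its gain is

$$
\Phi_\mu(K)=\tfrac1n\operatorname{Tr}K_{in}-\mu\operatorname{Tr}\big[K_{in}(K+n\mu I)^{-1}\big].\tag{3}
$$

Let $\Lambda_\mu(X)$ be the maximum of $\Phi_\mu$ over all correlation matrices. Equivalently,

$$
\Lambda_\mu(X)=\max_{V,\ \|z_i\|=1}\ \frac1n\sum_{i=1}^n\big[2\langle x_i,Vz_i\rangle-\|Vz_i\|^2\big]-\mu\|V\|_{HS}^2,\tag{4}
$$

where $z_i\in\mathbb R^n$ and $V:\mathbb R^n\to\mathcal X_0$ is linear. This is the linear decoder behind Kernel PCA, with a ridge penalty and normalized codes. Clearly $\Gamma^*_{\kappa,\mu}\le\Lambda_\mu$.

By a Schur complement in (3), computing $\Lambda_\mu$ is a semidefinite program. It can be solved to any fixed relative accuracy in polynomial time, because $\Lambda_\mu\ge\Phi_\mu(I)=\operatorname{Tr}K_{in}/(n+n^2\mu)$.

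### 2.3 The Complexity Hypothesis

By randomized ETH we mean that no randomized algorithm decides 3-SAT with $v$ clauses in time $2^{o(v)}$ (see Impagliazzo et al., 2001). We call a problem *ETH-hard* if, under this hypothesis, no randomized algorithm solves it in time $\exp((\ln\ell)^c)$ for any $c<2$, where $\ell$ is the input length. In particular, polynomial time is excluded.

## 3 THEORETICAL ANALYSIS

### 3.1 The Approximation Threshold

**Definition 2.** The *white-noise ratio* is

$$
\rho(\kappa,\mu)=\mu\,\sup_{m\ge1}\Gamma^*_{\kappa,\mu}(\xi_m).
$$

By (2), it is at most $1$.

**Theorem 3.** *Fix $\kappa$ satisfying Assumption 1, $\mu>0$ and $\varepsilon>0$, and let $\rho=\rho(\kappa,\mu)$.*

*(i) A randomized polynomial-time algorithm returns, on every sample, codes whose KRR decoder has expected gain at least $(\rho-\varepsilon)\Lambda_\mu(X)$. In particular,*

$$
\rho\,\Lambda_\mu(X)\le\Gamma^*_{\kappa,\mu}(X)\le\Lambda_\mu(X).\tag{5}
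$$

*(ii) It is ETH-hard to distinguish the following two cases:*

- *Yes: a linear encoder with values on a line, with a suitable decoder, has gain at least $(1-\varepsilon)/\mu$.*
- *No: $\Gamma^*_{\kappa,\mu}(X)\le(\rho+\varepsilon)/\mu$.*

When $\kappa$ can be evaluated in polynomial time, so can the gain of given codes. Part (ii) then excludes every efficient training algorithm with a ratio larger than $\rho$.

For part (ii), we build samples whose projections are all nearly Gaussian unless a given formula is satisfiable. An invariance principle shows that such samples are no easier to autoencode than white noise. See Appendices A.1 and A.2.

The lower bound extends to two variants of the model. The No case covers all encoders, hence encoders of any depth. The gap also survives any fixed penalty $\lambda\|f\|^2$ with a linear encoder kernel. Indeed, the Yes encoder has a norm independent of the instance, and scaling the data by $s$ multiplies gains by $s^2$ while dividing this norm by $s$.

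### 3.2 The Gaussian Decoder with a Fixed Bottleneck

**Theorem 4.** *For each fixed $p$, as $\mu\to0$,*

$$
\rho(\kappa_p,\mu)=(2+o(1))\,\mu\ln(1/\mu).
$$

The threshold tends to zero, and its leading term does not depend on $p$. The proof (Appendix A.3) shows that this term is attained by a vector quantizer whose codes lie on a line.

### 3.3 The Gaussian Decoder with an Unrestricted Bottleneck

We now let the algorithm choose $p$, possibly as a function of the data.

**Theorem 5.** *(i) For every sample and every $\mu>0$, the optimal vectors $z_i$ of (4), used as codes for the Gaussian decoder, have gain at least $\Lambda_\mu(X)/e$. Moreover,*

$$
\rho(\kappa_p,\mu)\ge\frac{\mu(p-1)}{1+e\mu p}.
$$

*(ii) For every $\varepsilon>0$ there is $\mu_0>0$ such that, for each fixed $\mu\le\mu_0$, it is ETH-hard to distinguish*

$$
\Gamma^*_{\kappa_1,\mu}(X)\ge\frac{1-\varepsilon}{\mu}\qquad\text{from}\qquad\sup_{p\ge1}\Gamma^*_{\kappa_p,\mu}(X)\le\frac{1/e+\varepsilon}{\mu}.
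$$

The ratio $1/e$ is thus approached as soon as $p\gg\max(1,1/\mu)$, whatever $n$. For small $\mu$, no width allows one to beat it, even against a competitor with a scalar code.

The constant comes from a matrix inequality: $1/e$ is the largest $\beta$ such that, for every correlation matrix $C$, some infinitely divisible correlation matrix dominates $\beta C$. Appendix A.4 proves this and links it to white noise.

As comparisons with $\Lambda_\mu$, the constants $\rho$ in (5) and $1/e$ in Theorem 5(i) are optimal without any complexity hypothesis (Appendix A.6).

### 3.4 The Constrained Problem

The generalization analysis of Laforgue et al. concerns norm constraints. Let $\mathcal E_p(t)$ be the supremum of $\mathcal E(f,g)$ over all encoders with values in $\mathbb R^p$ and all Gaussian decoders with $\|g\|\le t$.

**Corollary 6.** *(i) Given $t,\eta>0$, one can compute in polynomial time a Gaussian KAE with decoder norm at most $\sqrt e\,t$ and explained energy at least $\sup_p\mathcal E_p(t)-\eta$.*

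*(ii) For every $0<c<\sqrt e$, there are $t,\varepsilon>0$ such that it is ETH-hard to distinguish $\mathcal E_1(t)\ge(2-\varepsilon)t$ from $\sup_p\mathcal E_p(ct)\le(2-2\varepsilon)t$.*

*(iii) If the supremum in (ii) is replaced by one fixed $p$, the same holds for every $c>0$.*

The proof is in Appendix A.5.

## 4 THE ROUNDING ALGORITHM

The algorithm behind Theorem 3(i) uses an autoencoder $(f_0,g_0)$ for $\xi_m$ with gain at least $(\rho-\varepsilon/2)/\mu$. By (1), $f_0$ may be taken to be a nearest-neighbor rule for a finite codebook. This object depends only on $(\kappa,\mu,\varepsilon)$, so it has constant size and is built into the algorithm.

> **Algorithm 1: White-noise rounding**
>
> **Input:** Gram matrix $K_{in}$.
>
> 1. Solve (4) to relative accuracy $\varepsilon/2$, obtaining unit vectors $z_1,\dots,z_n$.
> 2. Draw an $m\times n$ matrix $R$ with independent standard Gaussian entries.
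> 3. Set $y_i=f_0(Rz_i)$ for each $i$.
>
> **Return:** the codes $y_i$ and their KRR decoder.

Whatever the data, each $Rz_i$ is white noise, the distribution for which $f_0$ was designed. Only inner products of the data are used, so $\mathcal X_0$ may be infinite dimensional. If a point is repeated, giving all its copies the best of their codes does not decrease the gain. The codebook can be taken rational, and polynomially many bits of precision suffice in steps 2 and 3.

## 5 CONCLUSION

For KAEs with an unpenalized encoder and a decoder kernel satisfying Assumption 1, the white-noise ratio is the exact worst-case fraction of the linear benchmark that the model retains. Under randomized ETH, it is also the best approximation ratio for the gain. For the Gaussian decoder it can be computed in both the narrow and the wide regime as $\mu\to0$.

These ratios concern the gain on the training sample, and they imply no multiplicative lower bound for the residual error. The algorithm does not control the encoder norm. The exact threshold with a positive encoder penalty remains open.

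## A TECHNICAL PROOFS

Projecting a decoder onto the span of the data does not decrease its gain or increase its norm. We therefore take $\mathcal X_0$ finite dimensional.

### A.1 Proof of Theorem 3(i)

We may assume $\varepsilon<\rho$. Write $g_0=G_0\psi$, $\xi=\xi_m$ and $r=g_0(f_0(\xi))$, and set

$$
A=\mathbb E\langle\xi,r\rangle,\qquad Q=\mathbb E\|r\|^2+\mu\|g_0\|^2.\tag{6}
$$

The best multiple of $g_0$ has gain $A^2/Q$, so $\rho\ge\mu A^2/Q\ge\rho-\varepsilon/2$. Since $|\langle\xi,r\rangle|\le\|G_0^*\xi\|$, we also have

$$
\mathbb E\langle\xi,r\rangle^2\le\|g_0\|^2\le Q/\mu.\tag{7}
$$

Let $(V,z_1,\dots,z_n)$ be the solution found in step 1, and put

$$
a=\frac1n\sum_i\langle x_i,Vz_i\rangle,\qquad b=\frac1n\sum_i\|Vz_i\|^2.
$$

The KRR decoder does at least as well as $g=cVR^\top g_0$, with $c=\mu A/Q$. It suffices to analyze this decoder.

Fix $i$ and write $R=\xi z_i^\top+R'$, where $\xi=Rz_i$ is standard Gaussian and $R'=R(I-z_iz_i^\top)$ is centered and independent of $\xi$. Then

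$$
g(y_i)=c\,\langle\xi,r\rangle Vz_i+c\,VR'^\top r.
$$

Conditioning on $\xi$ and using (7) gives

$$
\mathbb E\,g(y_i)=cA\,Vz_i,\qquad
\mathbb E\|g(y_i)\|^2\le c^2\Big(\frac Q\mu\|Vz_i\|^2+\|V\|_{HS}^2\,\mathbb E\|r\|^2\Big).
$$

Moreover, $\mathbb E\|g\|^2=c^2\,\mathbb E\|VR^\top G_0\|_{HS}^2=c^2\|V\|_{HS}^2\|g_0\|^2$. The expected gain is thus at least

$$
2cAa-\frac{c^2Q}\mu\big(b+\mu\|V\|_{HS}^2\big)=\frac{\mu A^2}Q\big(2a-b-\mu\|V\|_{HS}^2\big).
$$

This is at least $(\rho-\varepsilon/2)(1-\varepsilon/2)\Lambda_\mu\ge(\rho-\varepsilon)\Lambda_\mu$. Letting $\varepsilon\to0$ yields (5). ∎

### A.2 Proof of Theorem 3(ii)

#### A.2.1 An Invariance Principle

We first show that a decoder can be large at only a few lattice points.

**Lemma 7.** *Let $\mathcal L=\delta\mathbb Z^p$, and let $s\ge1$ be an integer such that $\|\kappa\|_s:=\|\kappa\|_{\ell_s(\mathcal L)}$ is finite. Every decoder satisfies*

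$$
\sum_{y\in\mathcal L}\|g(y)\|^{2s}\le\big(\|\kappa\|_s\,\|g\|^2\big)^s.
$$

*Proof.* Let $q$ be the exponent conjugate to $2s$. For finitely supported $(a_y)$, the inequalities of Hölder and Young give

$$
\Big\|\sum_ya_y\psi(y)\Big\|^2=\langle a,\kappa*a\rangle\le\|a\|_q\|\kappa*a\|_{2s}\le\|\kappa\|_s\|a\|_q^2.
$$

By duality, the sequence $(\langle u,\psi(y)\rangle^2)_{y\in\mathcal L}$ has $\ell_s$ norm at most $\|\kappa\|_s\|u\|^2$ for each $u\in\mathcal H$. Apply this to $u=G^*e_j$, for an orthonormal basis $(e_j)$ of $\mathcal X_0$, and sum using the triangle inequality in $\ell_s$. ∎

Let $h_k$ denote the orthonormal Hermite polynomials.

**Definition 8.** A sample $X$ is *$J$-Gaussian* if there is a centered Gaussian vector $Z$ with covariance $\Sigma\preceq I$ such that

$$
|\mathbb E\langle\theta,X\rangle^j-\mathbb E\langle\theta,Z\rangle^j|\le1/J\qquad(\|\theta\|\le1,\ j\le J).
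$$

It is *$(d,J)$-planted* if there are orthonormal vectors $\theta_2,\dots,\theta_d$ and a real function $\zeta$ of the sample index such that

$$
|\mathbb E\zeta^j-\mathbb E\xi_1^j|\le1/J\quad(j\le J),\qquad\mathbb E\big(\langle\theta_k,X\rangle-h_k(\zeta)\big)^2\le1/J\quad(2\le k\le d).
$$

Both properties become stronger as $J$ grows.

**Lemma 9.** *For $\kappa$ satisfying Assumption 1 and $\mu,\varepsilon>0$, there is $J$ such that every $J$-Gaussian sample satisfies $\mu\,\Gamma^*_{\kappa,\mu}(X)\le\rho(\kappa,\mu)+\varepsilon$.*

*Proof.* For $J\ge2$ we have $\Sigma_X\preceq2I$. By (2), only decoders with $\|g\|\le t:=3/\mu$ matter. Fix $\eta>0$, and write $q_x(y)=2\langle x,g(y)\rangle-\|g(y)\|^2$. All choices below are independent of $X$ and $g$.

*Passing to a lattice.* By continuity of $\kappa$, there is $\delta$ such that each $y$ admits $y'\in\mathcal L=\delta\mathbb Z^p$ with $\|\psi(y)-\psi(y')\|\le\eta$. Then

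$$
|q_X(y)-q_X(y')|\le2\eta\|G^*X\|+2\eta t^2.
$$

Restricting $y$ to $\mathcal L$ in (1) therefore costs at most $3\eta t+2\eta t^2$.

*Removing small values.* Fix an integer $s>p/\gamma$, and let $c_1=(\|\kappa\|_st^2)^s<\infty$. Call $y\in\mathcal L$ *light* if $\|g(y)\|\le\tau$, and *heavy* otherwise. By Lemma 7, at most $N_0=\lfloor c_1\tau^{-2s}\rfloor$ points are heavy.

For $J\ge2s+2$ we have $\mathbb E\langle\theta,X\rangle^{2s+2}\le c_2\|\theta\|^{2s+2}$, with $c_2$ depending only on $s$. Thus

$$
\mathbb E\sup_{y\text{ light}}\langle X,g(y)\rangle^{2s+2}\le c_2\sum_{y\text{ light}}\|g(y)\|^{2s+2}\le c_1c_2\tau^2.
$$

For $\tau$ small enough, it follows that

$$
\mathbb E\sup_{y\in\mathcal L}q_X(y)\le\mathbb EF(X)+\eta,\qquad F(x):=\max\Big(0,\max_{y\text{ heavy}}q_x(y)\Big).
$$

*Replacing $X$ by $Z$.* We claim that $\mathbb EF(X)\le\mathbb EF(Z)+\eta$ once $J$ is large in terms of $(N_0,t,\eta)$. Otherwise, take counterexamples with $J\to\infty$. List the heavy values of $g$ as $\theta_1,\dots,\theta_{N_0}$, padding with zeros. Along a subsequence, all $\|\theta_i\|$ and $\langle\theta_i,\Sigma\theta_j\rangle$ converge.

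By the method of moments and the Cramér–Wold device, $(\langle X,\theta_i\rangle)_i$ and $(\langle Z,\theta_i\rangle)_i$ converge in law to the same Gaussian vector. Their second moments are bounded, and $F$ is a Lipschitz function of these vectors and of the $\|\theta_i\|^2$. Hence $\mathbb EF(X)-\mathbb EF(Z)\to0$, a contradiction.

*Passing to white noise.* Write $Z=\Sigma^{1/2}\xi$ and $\tilde g=\Sigma^{1/2}g$. Then $\|\tilde g\|\le\|g\|$, and

$$
q_Z(y)\le2\langle\xi,\tilde g(y)\rangle-\|\tilde g(y)\|^2.
$$

The supremum of the right side over $y$ is nonnegative, since $\tilde g\to0$ along $\mathcal L$ by Lemma 7. By (1), $\mathbb EF(Z)-\mu\|g\|^2\le\rho/\mu$. The total error is $\eta(2+3t+2t^2)$, which is below $\varepsilon/\mu$ for small $\eta$. ∎

#### A.2.2 Planted Samples Have a Large Gain

**Lemma 10.** *For $\kappa$ satisfying Assumption 1 and $\mu,\varepsilon>0$, there are $d,J,L$ with the following property. Every $(d,J)$-planted sample admits a linear encoder of norm $L$ with values on a line, and a decoder, such that*

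$$
\|g\|\le1/\mu,\qquad\mathcal E(f,g)\ge(2-\varepsilon)/\mu.
$$

*In particular, $\Gamma_\mu(f,g)\ge(1-\varepsilon)/\mu$.*

*Proof.* Let $\eta=\varepsilon/8$, and let $\xi,\xi'$ be independent standard normal variables. Put $\Psi=\psi(Lh_2(\xi)e_1)$ and $S=\mathbb E[\Psi\otimes\Psi]$. By dominated convergence,

$$
\|S\|_{HS}^2=\mathbb E\,\kappa\big(L(h_2(\xi)-h_2(\xi'))e_1\big)^2\longrightarrow0\qquad(L\to\infty).
$$

Choose $L$ such that $\|S\|_{op}\le\eta\min(1,\mu)$.

The Hermite coefficients $\Psi_k=\mathbb E[h_k(\xi)\Psi]$ satisfy $\sum_{k\ge0}\|\Psi_k\|^2=1$, and $\|\Psi_k\|^2\le\|S\|_{op}$ by Cauchy–Schwarz. Hence there is $d$ with $w:=\sum_{k=2}^d\|\Psi_k\|^2\ge1-3\eta$. Define

$$
f(x)=L\langle\theta_2,x\rangle e_1,\qquad g(y)=\frac1\mu\sum_{k=2}^d\langle\Psi_k,\psi(y)\rangle\,\theta_k.
$$

Then $\|g\|^2=w/\mu^2\le1/\mu^2$.

The explained energy is the expectation of a fixed continuous function of $(\langle\theta_k,X\rangle)_k$ with at most linear growth. Along any sequence of planted samples with $J\to\infty$, this vector converges in law to $(h_k(\xi))_k$, with bounded second moments. The explained energy therefore converges to

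$$
\frac{2w}\mu-\frac1{\mu^2}\sum_{k=2}^d\langle\Psi_k,S\Psi_k\rangle\ge\frac{2-7\eta}\mu.
$$

It is at least $(2-8\eta)/\mu$ when $J$ is large. ∎

#### A.2.3 The Reduction

We use two published results. For a positive semidefinite matrix $M$ on a tensor product of two spaces, let $\operatorname{sep}(M)$ be the maximum of $\langle a\otimes b,M(a\otimes b)\rangle$ over unit vectors $a,b$.

**Fact A** (Harrow and Montanaro, 2013, Sections 3–4, building on Aaronson et al., 2009). *Fix $\delta>0$. From a 3-SAT formula with $v$ clauses, one can compute in time $\exp(\sqrt v\operatorname{polylog}v)$ a Hermitian matrix $0\preceq M\preceq I$ on $\mathbb C^D\otimes\mathbb C^D$ such that $\operatorname{sep}(M)\ge1-\delta$ if the formula is satisfiable, and $\operatorname{sep}(M)\le\delta$ otherwise.*

The entries can be rounded to have rational real and imaginary parts, at an arbitrarily small cost in $\delta$.

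For $w\in\mathbb R^N$, let $H_k(w)$ be the Hermite tensor, that is, the symmetric tensor with $\langle H_k(w),u^{\otimes k}\rangle=h_k(\langle w,u\rangle)$ for all unit $u$. For standard Gaussian $w$, different degrees are orthogonal, and $\mathbb E\langle H_k(w),T\rangle^2=\|T\|^2$ for symmetric $T$. A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups.

**Fact B** (Nualart and Peccati, 2005; Peccati and Tudor, 2005). *Fix $d$. Consider a sequence of tuples $(T_2,\dots,T_d)$ of symmetric tensors of orders $2,\dots,d$, in arbitrary dimensions. Suppose that $\|T_k\|\to\sigma_k$, and that $\|FF^\top\|_{HS}\to0$ for each flattening $F$ of each $T_k$. Then, for standard Gaussian $w$, the sum $\sum_k\langle H_k(w),T_k\rangle$ converges in law to $\mathcal N(0,\sum_k\sigma_k^2)$.*

All moments converge as well, by Gaussian hypercontractivity.

**Lemma 11.** *Fix $d,J\ge2$. From a 3-SAT formula with $v$ clauses, one can compute in time $\exp(\sqrt v\operatorname{polylog}v)$ the rational Gram matrix of a sample that is $(d,J)$-planted if the formula is satisfiable, and $J$-Gaussian otherwise.*

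*Proof.* Take $M$ from Fact A, with $\delta$ small in terms of $d$ and $J$.

*Passing to the reals* (compare McKague, 2013). View $\mathcal A=\mathbb C^D$ and $\mathcal B=\mathbb C^D\otimes\mathbb C^D$ as real Euclidean spaces. Define real-linear maps from $\mathcal A\otimes_{\mathbb R}\mathcal B$ to $(\mathbb C^D)^{\otimes3}$ by $\iota_1(a\otimes b)=a\otimes b$ and $\iota_2(a\otimes b)=a\otimes\bar b$. The identity $2\operatorname{Re}\alpha\operatorname{Re}\beta=\operatorname{Re}(\alpha\beta)+\operatorname{Re}(\alpha\bar\beta)$ shows that $\|\iota_1T\|^2+\|\iota_2T\|^2=2\|T\|^2$.

Let $M_{ij}$ denote $M$ acting on factors $i$ and $j$. The quadratic form

$$
\tfrac12\langle\iota_1T,M_{12}\iota_1T\rangle+\tfrac12\langle\iota_2T,M_{13}\iota_2T\rangle
$$

defines a real matrix $0\preceq M'\preceq I$. On a unit product vector, each of the two inner products is an average of values of $M$ on unit product vectors. For $b=b_0\otimes\bar b_0$, both equal $\langle a\otimes b_0,M(a\otimes b_0)\rangle$. Hence $\operatorname{sep}(M')=\operatorname{sep}(M)$. From now on we write $M$ for $M'$, and all spaces are real.

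*The data map.* Identify $\mathcal A\otimes\mathcal B$ with $\mathbb R^N$. The space $(\mathbb R^N)^{\otimes k}$ has factors $\mathcal A_1,\mathcal B_1,\dots,\mathcal A_k,\mathcal B_k$. For $j<k$, let $M_j$ be $M$ acting on $\mathcal A_j\otimes\mathcal B_{j+1}$. These operators act on disjoint factors, so $S_k=M_1\cdots M_{k-1}$ satisfies $0\preceq S_k\preceq I$. Set

$$
x(w)=\big(S_2H_2(w),\dots,S_dH_d(w)\big).
$$

First let $w$ be standard Gaussian. For $\theta=(\theta^{(2)},\dots,\theta^{(d)})$ with $\|\theta\|\le1$, we have

$$
\langle\theta,x(w)\rangle=\sum_{k=2}^d\langle H_k(w),T_k\rangle,
$$

where $T_k$ is the symmetrization of $S_k\theta^{(k)}$. Thus $x(w)$ is centered, with covariance $\Sigma\preceq I$.

*Unsatisfiable formulas.* Split $\{1,\dots,k\}$ into two nonempty groups, and let $\alpha,\beta$ be unit tensors on the two groups. Some consecutive indices $j,j+1$ lie in different groups. The reduced state of $\alpha\otimes\beta$ on $\mathcal A_j\otimes\mathcal B_{j+1}$ is then a product of two density matrices, so

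$$
\|S_k(\alpha\otimes\beta)\|^2\le\langle\alpha\otimes\beta,M_j(\alpha\otimes\beta)\rangle\le\delta.
$$

Every flattening of $S_k\theta^{(k)}$ therefore has operator norm at most $\sqrt\delta$. Averaging over permutations, the same holds for each flattening $F$ of $T_k$. Consequently $\|FF^\top\|_{HS}\le\|F\|_{op}\|F\|_{HS}\le\sqrt\delta$.

For small $\delta$, the first $J$ moments of $\langle\theta,x(w)\rangle$ are then within $1/(2J)$ of those of $\mathcal N(0,\langle\theta,\Sigma\theta\rangle)$, uniformly in $M$ and $\theta$. Indeed, counterexamples with $\delta\to0$ would have a subsequence contradicting Fact B.

*Satisfiable formulas.* Let $u=a\otimes b$ attain $\operatorname{sep}(M)$. Then $\|(I-M_j)u^{\otimes k}\|^2\le\delta$, and telescoping gives $\|(I-S_k)u^{\otimes k}\|\le k\sqrt\delta$. Let $\theta_k$ be $u^{\otimes k}$ placed in the block of degree $k$, and let $\zeta=\langle u,w\rangle$. The variable $\zeta$ is standard normal, and for small $\delta$,

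$$
\mathbb E\big(\langle\theta_k,x(w)\rangle-h_k(\zeta)\big)^2\le d^2\delta\le1/(2J).
$$

*A finite sample.* Each quantity in Definition 8 is the expectation of a polynomial in $w$ of degree at most $dJ$. The absolute values of its coefficients sum to at most $N^{O(1)}$, with constants depending only on $d$ and $J$.

Replace $w_i$ by $l^{-1}\sum_{j\le l^2}s_{ij}$, where the $s_{ij}$ are $dJ$-wise independent uniform signs. The expectation of each relevant monomial changes by $O(l^{-2})$. Some $l=N^{O(1)}$ thus makes all the changes smaller than $1/(2J)$. Such signs exist on an explicit uniform sample space of size $N^{O(1)}$ (Alon et al., 1986). The corresponding points $x(w)$ form the sample. Its Gram matrix is rational, because $M$ and the coefficients of $\sqrt{k!}\,H_k$ are. ∎

#### A.2.4 Final Argument

Take $d$ from Lemma 10, and $J$ large enough for both Lemmas 9 and 10. Lemma 11 maps satisfiable formulas to Yes instances and unsatisfiable ones to No instances. The input length satisfies $\ln\ell\le\sqrt v\operatorname{polylog}v$. An algorithm running in time $\exp((\ln\ell)^c)$ with $c<2$ would therefore decide 3-SAT in time $2^{o(v)}$. ∎

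### A.3 Proof of Theorem 4

**Lower bound.** Let $m=\lceil1/(\mu\ln(1/\mu))\rceil$. Place $y_1,\dots,y_m$ on a line, so far apart that their kernel matrix $K$ satisfies $K\succeq I/2$. The minimum-norm decoder with $g_0(y_j)=e_j\in\mathbb R^m$ has $\|g_0\|^2=\operatorname{Tr}K^{-1}\le2m$.

Encode $\xi_m$ by $y_j$, where $j$ is the index of its largest coordinate. In the notation of (6), $A=(1+o(1))\sqrt{2\ln m}$ and $Q\le1+2\mu m=1+o(1)$. Hence $\rho\ge\mu A^2/Q\ge(2-o(1))\mu\ln(1/\mu)$.

**Upper bound.** Fix $\alpha\in(0,1)$ and an integer $l\ge3/\alpha$. Let $\delta=\mu^\alpha$ and $D=(l+1)^p$. Below, $c$ denotes constants depending only on $p$ and $l$. Let $\xi$ be white noise of any dimension. By (2), we may assume $\|g\|\le2/\mu$.

Tile $\mathbb R^p$ by cubes of side $l\delta$, each containing $D$ points of $\delta\mathbb Z^p$. On each cube, let $\tilde\psi$ be the tensor-product Lagrange interpolant of $\psi$ at these points. The derivatives of any fixed order are uniformly bounded on the unit ball of the Gaussian RKHS, so

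$$
\|\psi(y)-\tilde\psi(y)\|\le c\delta^{l+1}\le c\mu^3.
$$

Replacing $g$ by $\tilde g=G\tilde\psi$ inside the expectation in (1) changes it by at most $c\mu^3(\|g\|+\|g\|^2)=o(1)$.

On a cube $B$, the map $\tilde g$ takes values in the span of the values of $g$ at the $D$ nodes. Let $\chi_B$ be the norm of the projection of $\xi$ onto this span, and let $s_B=\sup_B\|\tilde g\|$. Then $s_B$ is at most $c$ times the largest norm of $g$ at a node of $B$. Lemma 7 with $s=1$ gives

$$
\sum_Bs_B^2\le c\,\delta^{-p}\|g\|^2.
$$

For $y\in B$ and any $\tau\ge1$,

$$
2\langle\xi,\tilde g(y)\rangle-\|\tilde g(y)\|^2\le\min(\chi_B^2,2s_B\chi_B)\le\tau+4s_B^2\chi_B^2\,\mathbf 1\{\chi_B^2>\tau\}.
$$

The second inequality holds because a number larger than $\tau$ is at most its square.

Take $\tau=2(1+(p+1)\alpha)\ln(1/\mu)$. As $\chi_B^2$ is chi-squared with at most $D$ degrees of freedom, $\mathbb E[\chi_B^2\mathbf 1\{\chi_B^2>\tau\}]\le c\tau^{D/2}e^{-\tau/2}$. Summing over the cubes,

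$$
\mathbb E\sup_y\big[2\langle\xi,\tilde g(y)\rangle-\|\tilde g(y)\|^2\big]\le\tau+c\tau^{D/2}\mu^{1+\alpha}\|g\|^2\le\tau+\mu\|g\|^2
$$

for small $\mu$. By (1), $\rho/\mu\le\tau+o(1)$. Letting $\alpha\to0$ concludes the proof. ∎

### A.4 Proof of Theorem 5

#### A.4.1 Part (i)

The functions $y\mapsto y_je^{-\|y\|^2/2}$ are orthonormal in the Gaussian RKHS, as the power series of $e^{\langle y,y'\rangle}$ shows. For a linear map $V$, the decoder

$$
g_V(y)=e^{(1-\|y\|^2)/2}\,Vy\tag{8}
$$

therefore has $\|g_V\|^2=e\|V\|_{HS}^2$, and it agrees with $V$ on the unit sphere.

Take $(V,z_i)$ optimal in (4), and define $a,b$ as in Appendix A.1. The codes $z_i$ with the decoder $g_V/e$ have gain

$$
\frac{2a}e-\frac b{e^2}-\frac\mu e\|V\|_{HS}^2\ge\frac{\Lambda_\mu}e.
$$

For the second claim, encode $\xi_p$ by $\xi_p/\|\xi_p\|$ and decode by $g_{\mathrm{Id}}$. In (6), $Q=1+e\mu p$, and $A^2=(\mathbb E\|\xi_p\|)^2\ge p-1$ by the Gaussian Poincaré inequality. ∎

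#### A.4.2 Infinitely Divisible Matrices

A correlation matrix $K$ with nonnegative entries is *infinitely divisible* if its entrywise power $K^{\circ t}$ is positive semidefinite for all $t>0$. Gaussian kernel matrices are infinitely divisible (Schoenberg, 1938), and the property passes to entrywise limits.

**Lemma 12.** *Let $\beta>0$. Suppose that for every correlation matrix $C$, some infinitely divisible correlation matrix $K$ satisfies $K\succeq\beta C$. Then $\beta\le1/e$.*

The value $1/e$ is attained by $K_{ij}=e^{C_{ij}-1}$.

*Proof.* Fix $r\ge2$, and define a correlation kernel on $\mathbb N^r$ by

$$
C(a,a')=\tfrac1r\,\#\{j:a_j=a'_j\}.
$$

Let $\mathscr K$ be the set of infinitely divisible correlation kernels $K\succeq\beta C$ on $\mathbb N^r$. It is nonempty, by the hypothesis and a diagonal argument. It is stable under pointwise limits, and under injective relabelings of the values of one coordinate.

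*Step 1: some $K\in\mathscr K$ depends only on the set $\{j:a_j=a'_j\}$.* We use a spreading argument in the style of Brunel and Sucheston (1974). Take any $K\in\mathscr K$, and write $K(a,a')=\langle v_a,v_{a'}\rangle$ and $a=(i,b)$, where $i$ is the first coordinate.

By a diagonal argument, there are $i_1<i_2<\cdots$ such that, for all $b,b'$, the vectors $v_{(i_s,b)}$ converge weakly to some $\bar v_b$, and the numbers $\langle v_{(i_s,b)},v_{(i_s,b')}\rangle$ converge. Thinning this sequence, we can also ensure that

$$
|\langle v_{(i_s,b)},\,v_{(i_{s'},b')}-\bar v_{b'}\rangle|\le1/s'
$$

whenever $s<s'$ and $b,b'$ are among the first $s'$ elements of a fixed enumeration of $\mathbb N^{r-1}$.

Relabel the first coordinate by $s\mapsto i_{N+s}$, and let $N\to\infty$. The kernels converge to an element of $\mathscr K$ that depends on the two first coordinates only through whether they are equal. When they differ, its value is $\langle\bar v_b,\bar v_{b'}\rangle$. This operation preserves the same property in any other coordinate, so we can treat the $r$ coordinates in turn.

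*Step 2: two inequalities for such kernels.* Let $Q$ be a positive semidefinite kernel that depends only on the agreement set. Write $Q_0$ for its value on the empty set, $Q_j$ for its value on $\{j\}$, and $Q_*$ for its diagonal value. We claim that

$$
Q_j\ge Q_0,\qquad\sum_{j=1}^r(Q_j-Q_0)\le Q_*-Q_0.\tag{9}
$$

Let $o=(0,\dots,0)$. Choose $m$ points that agree with $o$ nowhere and, for each $j$, $m$ points that agree with $o$ exactly in coordinate $j$. Take all the nonzero entries of these points distinct. In a Gram representation $(v_a)$ of $Q$, let $\bar v_0,\bar v_1,\dots,\bar v_r$ be the averages over these groups. Put $u=v_o-\bar v_0$ and $d_j=\bar v_j-\bar v_0$. As $m\to\infty$,

$$
\|u\|^2\to Q_*-Q_0,\qquad\|d_j\|^2\to Q_j-Q_0,\qquad\langle u,d_j\rangle\to Q_j-Q_0,
$$

and $\langle d_j,d_{j'}\rangle\to0$ for $j\ne j'$. Now (9) follows from $\|d_j\|^2\ge0$ and $\|u-\sum_jd_j\|^2\ge0$.

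*Step 3: conclusion.* Take $K$ from Step 1, and let $x=K_0$. The first inequality of (9), applied to $K-\beta C$, gives $K_j\ge x+\beta/r$. The second, applied to $K^{\circ t}$, then gives

$$
r\big[(x+\beta/r)^t-x^t\big]\le1-x^t\qquad(t>0).
$$

If $x=0$, letting $t\to0$ yields $r\le1$, which is false. So $x>0$. Dividing by $t$ and letting $t\to0$, we obtain $r\ln(1+\beta/(rx))\le\ln(1/x)$. Therefore

$$
\beta\le r\big(x^{1-1/r}-x\big)\le(1-1/r)^{r-1},
$$

the maximum being reached at $x=(1-1/r)^r$. Let $r\to\infty$. ∎

#### A.4.3 The White-Noise Ratio at Small Penalties

**Lemma 13.** *Let $\kappa^{(l)}$ be kernels on $\mathbb R^{p_l}$ satisfying Assumption 1, with $\sup_y|\kappa^{(l)}(y)-\kappa_{p_l}(y)|\to0$. If $\mu_l\to0$, then $\limsup_l\rho(\kappa^{(l)},\mu_l)\le1/e$.*

*Proof.* Suppose that the ratio exceeds $\beta>0$ along a subsequence. We omit the index $l$. Take white noise $\xi$ and an encoder $f$ whose optimal decoder $G\psi$ has gain larger than $\beta/\mu$.

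With $\Psi=\psi(f(\xi))$, $S=\mathbb E[\Psi\otimes\Psi]$ and $T=\mathbb E[\xi\otimes\Psi]$, the ridge solution is $G=T(S+\mu I)^{-1}$. Bessel's inequality gives $T^*T\preceq S$, so

$$
\|G\|_{op}\le\|S^{1/2}(S+\mu I)^{-1}\|_{op}\le\frac1{2\sqrt\mu}.
$$

Let $B=G^*\xi/\|g\|$ and $w=\mathbb E\sup_y\langle B,\psi(y)\rangle\in[0,1]$. We have

$$
\beta/\mu<2w\|g\|-\mu\|g\|^2.
$$

This implies $w^2>\beta$ and $\|g\|>\beta/(2\mu)$. The covariance of the Gaussian vector $B$ thus has trace $1$ and operator norm $\sigma^2\le\mu/\beta^2$, which tends to $0$. Passing to a subsequence, $w\to w_\infty\ge\sqrt\beta$.

We now follow Milman's (1971) proof of Dvoretzky's theorem. Fix a correlation matrix $C=(\langle u_a,u_b\rangle)$, with unit vectors $u_a\in\mathbb R^D$. Take independent copies $B_1,\dots,B_D$ of $B$, and define

$$
U:\mathcal H\to\mathbb R^D,\quad U\phi=(\langle B_j,\phi\rangle)_j,\qquad N(u)=\sup_y\langle u,U\psi(y)\rangle.
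$$

Each $\langle B_i,B_j\rangle$ has mean $\mathbf 1\{i=j\}$ and variance at most $2\sigma^2$, so $\|U\|_{op}\to1$ in probability. For unit $u$, the vector $U^*u$ has the law of $B$. Hence $N(u)$ has mean $w$, and variance at most $\sigma^2$ by the Gaussian Poincaré inequality. Since $N$ is $\|U\|_{op}$-Lipschitz, finite nets show that $N\to w_\infty$ uniformly on the unit sphere, in probability.

Choose one realization for each $l$ so that both convergences hold. Then

$$
\sup_y\|U\psi(y)\|=\sup_{\|u\|=1}N(u)\to w_\infty,
$$

and there are codes $y_a$ with $\langle u_a,U\psi(y_a)\rangle\to w_\infty$. Together, these force $U\psi(y_a)\to w_\infty u_a$.

The kernel matrix of the $y_a$, multiplied by $\|U\|_{op}^2$, dominates the Gram matrix of the vectors $U\psi(y_a)$. Any limit point $K$ of these kernel matrices thus satisfies $K\succeq w_\infty^2C\succeq\beta C$. By the hypothesis on $\kappa^{(l)}$, the matrix $K$ is also a limit of Gaussian kernel matrices, so it is infinitely divisible. As $C$ was arbitrary, Lemma 12 gives $\beta\le1/e$. ∎

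#### A.4.4 Reducing the Code Dimension

Lemma 9 concerns a single kernel. To cover all widths at once, we compare them with one kernel in a fixed dimension.

For $m\ge3$, let $\Omega_m(y)=\mathbb E\cos\langle\omega,y\rangle$, with $\omega$ uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$. A coordinate of $\omega$ has density proportional to $(1-s^2/m)^{(m-3)/2}$ on $[-\sqrt m,\sqrt m]$. This density has bounded variation, so $\Omega_m(y)=O(1/\|y\|)$ and Assumption 1 holds. It converges in $L_1$ to the normal density by Scheffé's lemma, so $\sup_y|\Omega_m(y)-\kappa_m(y)|\to0$.

**Lemma 14.** *There are numbers $\eta_m\to0$ such that, for every $\mu>0$ and every sample with $\Sigma_X\preceq2I$,*

$$
\sup_p\Gamma^*_{\kappa_p,\mu}(X)\le\Gamma^*_{\Omega_m,\mu}(X)+2\eta_m/\mu^2.
$$

*Proof.* Let $R$ be an $m\times p$ matrix with independent $\mathcal N(0,1/m)$ entries. For fixed $\omega$, the variable $\langle\omega,Ry\rangle$ has law $\mathcal N(0,\|y\|^2)$. Hence $\mathbb E\,\Omega_m(Ry)=\kappa_p(y)$.

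Moreover, $\|Ry\|^2$ has the law of $\|y\|^2\chi_m^2/m$, and $\sup_{u\ge0}|e^{-su}-e^{-u}|\to0$ as $s\to1$. With the uniform convergence above, this gives

$$
\eta_m:=\sup_{p,y}\mathbb E\big(\Omega_m(Ry)-\kappa_p(y)\big)^2\longrightarrow0.
$$

Given codes $y_i\in\mathbb R^p$, let $K$ be their Gaussian kernel matrix, and let $K'$ be the $\Omega_m$ kernel matrix of the $Ry_i$. Then $\Delta=(K'-K)/n$ has mean zero, and $\mathbb E\|\Delta\|_{HS}^2\le\eta_m$.

The resolvents $P=(K/n+\mu I)^{-1}$ and $P'=(K'/n+\mu I)^{-1}$ have norm at most $1/\mu$, and satisfy

$$
P'=P-P\Delta P+P\Delta P'\Delta P.
$$

Since $\|K_{in}/n\|_{op}=\|\Sigma_X\|_{op}\le2$, formula (3) yields

$$
\mathbb E\,\Phi_\mu(K')=\Phi_\mu(K)-\mu\,\mathbb E\operatorname{Tr}\Big[\frac{K_{in}}nP\Delta P'\Delta P\Big]\ge\Phi_\mu(K)-\frac{2\eta_m}{\mu^2}.
$$

The left side is at most $\Gamma^*_{\Omega_m,\mu}(X)$. ∎

#### A.4.5 Part (ii)

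By Lemma 13, there are $\mu_0$ and $m_0$ such that $\rho(\Omega_m,\mu)\le1/e+\varepsilon/3$ for all $\mu\le\mu_0$ and $m\ge m_0$.

Fix $\mu\le\mu_0$, and choose $m\ge m_0$ with $2\eta_m/\mu\le\varepsilon/3$. Apply Lemma 9 to $\Omega_m$ with accuracy $\varepsilon/3$, and then Lemma 14. For $J$ large enough, we obtain

$$
\mu\sup_p\Gamma^*_{\kappa_p,\mu}(X)\le1/e+\varepsilon\qquad\text{for every }J\text{-Gaussian sample.}\tag{10}
$$

Lemma 10 for $\kappa_1$ and Lemma 11 complete the proof, as in Appendix A.2.4. ∎

### A.5 Proof of Corollary 6

(i) Maximize $\frac1n\sum_i[2\langle x_i,Vz_i\rangle-\|Vz_i\|^2]$ over unit vectors $z_i$ of any dimension and linear maps $V$ into the span of the data, with $\|V\|_{HS}\le t$. In terms of the joint Gram matrix of the rows of $V$ and the $z_i$, the objective is a concave quadratic, and the constraints are semidefinite and linear. The problem can thus be solved to accuracy $\eta$ in polynomial time, with $z_i\in\mathbb R^{2n}$.

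Its value is at least $\sup_p\mathcal E_p(t)$, because the $\psi(y_i)$ are unit vectors. The decoder (8) reproduces the solution with norm at most $\sqrt e\,t$.

(ii) Choose $\beta>1/e$ with $c\sqrt\beta<1$, and set $\varepsilon=1-c\sqrt\beta$ and $\mu'=\sqrt\beta/(ct)$. Take $t$ large, and then $J$ large. By (10), every $J$-Gaussian sample satisfies $\sup_p\Gamma^*_{\kappa_p,\mu'}\le\beta/\mu'$. Hence

$$
\sup_p\mathcal E_p(ct)\le\beta/\mu'+\mu'c^2t^2=2c\sqrt\beta\,t=(2-2\varepsilon)t.
$$

Lemma 10 with $\mu=1/t$ gives $\mathcal E_1(t)\ge(2-\varepsilon)t$ on $(d,J)$-planted samples, for suitable $d$ and large $J$. Lemma 11 concludes.

(iii) For fixed $p$, Theorem 4 shows that $\rho(\kappa_p,\mu')\to0$ as $\mu'\to0$. With Lemma 9 in place of (10), the argument for (ii) applies to every $\beta>0$ such that $c\sqrt\beta<1$. ∎

### A.6 Optimality of the Comparison with the Linear Benchmark

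Let $X=l^{-1/2}\sum_{j\le l}s_j$, with $s_j$ independent and uniform on $\{\pm1\}^m$. For fixed $m$ and $J$, this sample is $J$-Gaussian when $l$ is large.

In (4), take $z=X/\|X\|$ (any unit vector if $X=0$), and let $V$ be the best multiple of the identity. This gives

$$
\Lambda_\mu(X)\ge\frac{(\mathbb E\|X\|)^2}{1+\mu m}.
$$

As $l\to\infty$, the right side tends to a limit that is at least $(m-1)/(1+\mu m)$. This in turn tends to $1/\mu$ as $m\to\infty$.

By Lemma 9, the constant $\rho$ in (5) cannot be increased. By (10), no constant larger than $1/e$ satisfies $\sup_p\Gamma^*_{\kappa_p,\mu}\ge\text{const}\cdot\Lambda_\mu$ for all samples and all $\mu$. ∎
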